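# Optimal allocation with costly inspection when the agents are ambiguity averse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates one good among $n$ agents without money and can inspect a report at a positive cost. Types are independent draws from an unknown member of a finite set of full-support distributions on $\{1,\dots,m\}$. Bayrak, Güler and Pınar studied this problem for ambiguity neutral agents and left ambiguity averse agents open. We determine, for large $n$, how much a direct mechanism gains when the agents are maxmin. For a fixed instance, the optimal value is within $O(\log n/n)$ of a linear program that evaluates lies by the pointwise minimum of the likelihoods. Any two distinct priors let the principal approach the highest payoff $m$ without inspection, and we find the exact exponential rate for every finite set of priors. If type probabilities are bounded below, the payoff $m$ is approached exactly when the diameter of the set is of larger order than $n^{-1/2}$. For two priors we give the limiting value in closed form throughout the critical range. When agents may randomize their reports, symmetric mechanisms can lose a factor arbitrarily close to $m$, even for two stochastically ordered priors.

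**Keywords:** optimal allocation; costly inspection; maxmin agents; linear programming; lower bounds; error exponents

## 1. Introduction

This paper asks how far the guarantees of Bayrak, Güler and Pınar [1] can be improved when the agents share the principal's aversion to ambiguity. The setting is due to Ben-Porath et al. [3]. Think of a director who has one instrument to give to one of many laboratories. Each laboratory wants it and privately knows how useful it would be. The director cannot charge for it, but she can pay for an audit. Neither she nor the laboratories know which of several distributions generates the values.

In [1] the principal maximizes her worst-case payoff over symmetric mechanisms that are incentive compatible under each distribution separately. If one distribution is stochastically dominated by all the others, its cut-off mechanism is optimal [1, Theorem 1]. Ambiguity averse agents are listed there as future work.

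With such agents the answer is very different. The director can divide the laboratories into groups and attach a prior to each group. She then serves a group whose prior fits the reports badly. Each laboratory evaluates a lie under a prior at which its group is rarely served, so lying promises little. The director, meanwhile, can serve some group under every prior.

Section 2 gives the model. In Section 3 we determine the power and the limits of this device. The type set, the inspection cost and a positive lower bound on the type probabilities are held fixed as $n$ grows.

1. With $k$ priors, the non-convex design problem is solved by one linear program up to an error $O(k\log n/n)$ (Theorem 1).
2. For fixed $k$ and every $n$, we determine the distance of the optimal value from $m$ up to constant factors (Theorem 2). The same theorem yields the $n^{-1/2}$ threshold (Corollary 1). For a fixed set of priors we obtain the exact exponent (Theorem 3).
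3. Symmetric mechanisms that withstand randomized reports gain little when the priors are close (Theorem 4). The cut-off mechanism of [1, Theorem 1] can therefore be beaten, under the hypothesis of that theorem, by any factor below $m$. No larger factor is possible (Corollary 2).
4. For two priors, an explicit formula gives the optimal value up to an error that vanishes uniformly over all pairs (Theorem 5).

Later work on costly verification under ambiguity uses ex post incentive constraints [2] or takes an information design approach [6]. An ex post mechanism is feasible for ambiguity neutral agents, so it cannot produce the gains found here.

That maxmin preferences [10] can relax incentive constraints is known. Bose et al. [4] exploit them in auctions, and de Castro and Yannelis [8] do so under complete ignorance. In [5,9] the designer creates ambiguity herself. The closest result in spirit is that of Song [13], who shows that, with transfers, a little ambiguity turns approximate Bayesian incentive compatibility into exact incentive compatibility. Here there are no transfers and no ambiguous devices, and the loss with neutral agents does not vanish as $n$ grows.

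Our statistical tools are standard [7,14], with one exception. The minimum likelihood rule and its error exponent were studied by Mishra et al. [11], and their exponent is one of the terms in Theorem 3.

## 2. Model

There are $n\ge2$ agents, the type set is $T=\{1,\dots,m\}$ with $m\ge 2$, and inspection costs $K>0$. We use $i$ for agents and $j$ for types. The set $\mathcal P$ contains $k$ probability mass functions, each with $f_j\ge\delta>0$ for all $j$. Types are independent draws from one $f\in\mathcal P$, whose mean is denoted by $\mu_f$. For a vector $t$ of types of any length, put
$$\pi_f(t)=\prod_i f_{t_i},\qquad \nu(t)=\min_{f\in\mathcal P}\pi_f(t).$$
We also write $\kappa=\sum_{t\in T^n}\nu(t)$ and $\bar f_j=\max_{f\in\mathcal P}f_j$.

As in [1], we consider direct mechanisms. At the reported profile $t$, agent $i$ receives the good with probability $a_i(t)$, and receives it without inspection with probability $s_i(t)$. Thus $0\le s_i\le a_i$ and $\sum_i a_i\le1$. An inspected liar loses the good. With $z\in T^{n-1}$ denoting the other reports, let
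$$A_{if}(j)=\sum_z\pi_f(z)a_i(j,z),\qquad S_{if}(j)=\sum_z\pi_f(z)s_i(j,z).$$
The principal maximizes $\min_f U_f$, where
$$U_f=\sum_i\sum_j f_j\big[(j-K)A_{if}(j)+KS_{if}(j)\big].$$
A mechanism is *symmetric* if $a_i(j,z)$ and $s_i(j,z)$ depend neither on $i$ nor on the order of $z$. We then drop the index $i$.

Ambiguity neutral agents require $A_{if}(j)\ge S_{if}(j')$ for all $i,f,j,j'$. An ambiguity averse agent instead maximizes his worst-case probability of keeping the good. His own type rules out no prior. We therefore call a mechanism *incentive compatible* (IC) if
$$\min_f A_{if}(j)\ge\min_f S_{if}(j')\qquad\forall i,j,j'. \tag{1}$$
Such an agent might also randomize in order to hedge, as Raiffa [12] observed. We call a mechanism *hedge-proof* if, for every distribution $\sigma$ on $T$,
$$\min_f A_{if}(j)\ge\min_f\Big[\sigma_jA_{if}(j)+\sum_{j'\ne j}\sigma_{j'}S_{if}(j')\Big]\qquad\forall i,j. \tag{2}$$

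Let $V$, $V^{\rm H}$ and $V^{\rm S}$ be the optimal values over IC, hedge-proof, and symmetric hedge-proof mechanisms. Let $V^{\rm N}$ be the optimal value with neutral agents. The neutral constraints imply (2) and survive averaging over permutations of the agents. The uniform lottery satisfies them. Hence
$$1\le V^{\rm N}\le V^{\rm S}\le V^{\rm H}\le V\le m.$$
When $\mathcal P=\{f\}$ the four values coincide, and we denote them by $v(f)$.

Incentives can be made strict at arbitrarily small cost. It suffices, with a small probability, to give the good to a random agent and inspect him.

### 2.1 Structure of incentive compatible mechanisms

Following [3], we describe incentives by one number per agent. Condition (1) holds exactly when there are *floors* $\varphi_i$ with
$$\min_f S_{if}(j)\le\varphi_i\le\min_f A_{if}(j)\qquad\forall i,j. \tag{3}$$
Our constructions first secure the left inequality and then repair the right one.

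**Proposition 1.** *Suppose that a mechanism satisfies $\min_fS_{if}(j)\le\varphi_i$ for all $i,j$. Put*
$$e_{ij}=\big(\varphi_i-\min_fA_{if}(j)\big)^+,\qquad \bar e=\sum_i\max_j e_{ij}.$$
*Add $e_{ij}$ to both $a_i(j,\cdot)$ and $s_i(j,\cdot)$, and divide everything by $1+\bar e$. The result is IC, and each $U_f$ falls by at most $m\bar e$.*

*The result is hedge-proof if each agent $i$ has a prior $h$ such that, in the original mechanism, $A_{ih}(j)=\min_fA_{if}(j)$ and $S_{ih}(j)\le\varphi_i$ for all $j$.*

*Proof.* Division restores feasibility and does not affect incentives, so consider the rules before division. The right inequality of (3) holds by construction. If $e_{ij}=0$, the left one is unchanged. Otherwise $\min_fS_{if}(j)+e_{ij}\le\min_fA_{if}(j)+e_{ij}=\varphi_i$. The new payoff is at least $U_f/(1+\bar e)\ge U_f-m\bar e$.

Under the last hypothesis, the same argument gives $S_{ih}(j)+e_{ij}\le\varphi_i$ for all $j$. No randomized report then beats the truth under $h$. Since $h$ is a worst case for the truth, (2) follows. ∎

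For the impossibility results, define
$$y_j(t)=\sum_{i:t_i=j}a_i(t),\qquad u_j(t)=\sum_{i:t_i=j}s_i(t),\qquad u=\sum_ju_j.$$

**Proposition 2.** *In an IC mechanism, $q=\sum_i\varphi_i$ lies in $[0,1]$, and for all $f$ and $j$,*
$$\mathrm E_f\,y_j\ge qf_j,\qquad \sum_t\nu(t)u_j(t)\le q\bar f_j, \tag{4}$$
$$U_f\le v(f)+K(\mathrm E_f\,u-q),\qquad v(f)\le\max\{\mu_f,m-K\}. \tag{5}$$

*Proof.* The first inequality follows from (3), and summing it over $j$ gives $q\le1$. The second follows from $\nu(j,z)\le\bar f_j\nu(z)$ and
$$\sum_z\nu(z)s_i(j,z)\le\min_fS_{if}(j)\le\varphi_i. \tag{6}$$

For the third, replace $s_i(j,z)$ by $a_i(j,z)\varphi_i/A_{if}(j)$, reading $0/0$ as $0$. The new mechanism is IC for the single prior $f$. It has the same allocation rule and has $\mathrm E_fu=q$.

Finally, with a single prior (4) gives $\mathrm E_fu\le q$. Therefore
$$U_f\le q(\mu_f-K)+(1-q)(m-K)^++Kq\le\max\{\mu_f,m-K\}.\qquad∎$$

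## 3. Optimal mechanism for ambiguity averse agents

The left inequality of (3) involves the choice of a prior for each agent and each report, so it is not a convex constraint. Consider instead the following problem over symmetric mechanisms:
$$
\begin{aligned}
OPT_\nu=\max_{a,s,\varphi}\quad&\min_{f\in\mathcal P}U_f\\
\text{s.t.}\quad&\sum_z\nu(z)s(j,z)\le\varphi\le A_f(j)\qquad\forall j\in T,\ \forall f\in\mathcal P.
\end{aligned}
$$
This is a linear program with $O(mn^{m-1})$ variables. Its solutions need not be IC, because $\nu$ may have total mass far below one.

### 3.1 The solution approach

We turn a solution into an IC mechanism by splitting it among groups of agents. Let $n_j(t)$ be the number of reports equal to $j$, and put
$$r=\lceil(\ln n)/\delta\rceil,\qquad\eta=k(r+1)/n.$$

**Algorithm 1** (for $\eta<1$).

1. Find an optimal solution $(a,s,\varphi)$ of $OPT_\nu$. Carry out Steps 2–4 for each type $j$.
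2. Find permutation invariant functions $x_h(z)\ge0$ and numbers $\beta_h\ge0$, for $h\in\mathcal P$, with $\sum_hx_h(z)=\sum_h\beta_h=1$ and
$$\min_f\sum_z\pi_f(z)s(j,z)x_h(z)\ \le\ \beta_h\varphi\ \le\ \min_f\sum_z\pi_f(z)a(j,z)x_h(z). \tag{7}$$
3. Partition the agents into groups $C_{jh}$, $h\in\mathcal P$, with $|C_{jh}|\ge(1-\eta)n\beta_h+r$.
4. At a profile $t$ containing $j$, let $z$ be $t$ with one $j$ removed. The members of $C_{jh}$ who report $j$ share equally the allocation probability $(1-\eta)n_j(t)a(j,z)x_h(z)$. Its uninspected part is $(1-\eta)n_j(t)s(j,z)x_h(z)$. If there is no such member, this probability is withheld.
5. Apply Proposition 1 with $\varphi_i=\varphi$ for all $i$.

**Theorem 1.** *For every instance,*
$$OPT_\nu-\frac{3m^2k(1+\ln n)}{\delta n}\le V\le OPT_\nu .$$

*Proof.* An IC mechanism satisfies (6) and $A_{if}(j)\ge\varphi_i$. Averaging it over all permutations of the agents gives a feasible solution of $OPT_\nu$ with $\varphi=q/n$ and the same payoffs. This proves the upper bound.

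Put $\rho=k(1+\ln n)/(\delta n)$. Since $\delta\le1/2$, we have $\eta\le\rho$. The lower bound is trivial if $\eta\ge1$, so we assume $\eta<1$ and analyse Algorithm 1.

**Claim 1.** *Step 2 can be carried out.*

*Proof.* Partition $T^{n-1}$ into permutation invariant sets $D_h$ on which $\pi_h=\nu$. For $\theta\in[0,1]$ let $x_h=(1-\theta)\mathbf 1_{D_h}+\theta/k$. Let $L(\theta)$ and $L'(\theta)$ be the sums over $h$ of the left and right sides of (7). They are continuous, $L\le L'$, and
$$L(0)=\sum_z\nu(z)s(j,z)\le\varphi\le\min_fA_f(j)=L'(1).$$
The closed sets $\{L\le\varphi\}$ and $\{L'\ge\varphi\}$ are non-empty and cover $[0,1]$, so they meet. At a common point, $\varphi$ is a sum of $k$ numbers, one from each interval in (7). Dividing these numbers by $\varphi$ gives $\beta$. If $\varphi=0$, any $\beta$ works. ∎

Step 3 is possible because the required sizes, rounded up, total at most $(1-\eta)n+k+kr=n$. Step 4 is feasible because the original solution is.

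Consider the mechanism before Step 5, and let $i\in C_{jh}$. Under any prior, this group contains no type $j$ with probability at most $(1-\delta)^r\le1/n$. By symmetry within the group, $|C_{jh}|f_jA_{if}(j)$ is the expected amount that its members of type $j$ receive. Also,
$$\mathrm E_f\big[n_j(t)a(j,z)x_h(z)\big]=nf_j\sum_z\pi_f(z)a(j,z)x_h(z).$$
The same identities hold for $s$. Hence (7) gives
$$|C_{jh}|\min_fS_{if}(j)\le(1-\eta)n\beta_h\varphi\le|C_{jh}|\varphi,$$
$$|C_{jh}|\min_fA_{if}(j)\ge(1-\eta)n\beta_h\varphi-\frac1{\delta n}.$$
The first line allows us to apply Proposition 1. The second gives
$$\sum_{i\in C_{jh}}e_{ij}\le\big(|C_{jh}|-(1-\eta)n\beta_h\big)\varphi+\frac1{\delta n}.$$
Summing over $h$ and $j$ and using $n\varphi\le1$, we obtain $\bar e\le m(\eta+k/(\delta n))\le2m\rho$.

Under each prior, scaling costs at most $m\eta$, withholding costs at most $m^2k/n$, and Step 5 costs at most $2m^2\rho$. Each of the first two is at most $m^2\rho/2$. ∎

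### 3.2 Distance from the highest payoff

A *labelling* $\ell$ assigns a prior $\ell(i)\in\mathcal P$ to each agent. For a profile containing the type $m$, let
$$w_\ell(t)=\min\{\pi_{\ell(i)}(t):t_i=m\},$$
and let $w_\ell(t)=0$ for other profiles. Define
$$\Lambda(\ell)=\max_f(1-f_m)^n+\sum_tw_\ell(t),\qquad\Lambda=\min_\ell\Lambda(\ell).$$

**Theorem 2.** *For every instance,*
$$\min\{1,K\}\,\max\Big\{\delta\kappa,\ \frac{\Lambda}{1+k+1/\delta}\Big\}\le m-V\le m-V^{\rm H}\le\frac{m\Lambda}{\delta}.$$
*The last bound is achieved by a hedge-proof mechanism that never inspects.*

*Proof.* Take an optimal labelling. Among the agents who report $m$, give the good without inspection to one who minimizes $\pi_{\ell(i)}(t)$. Other reports receive nothing. Then $U_f=m-m(1-f_m)^n$.

Set $\varphi_i=\min_fA_{if}(m)$. A prior attaining this minimum satisfies the last hypothesis of Proposition 1. Moreover,
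$$\delta\bar e=\delta\sum_i\varphi_i\le\sum_i\Pr\nolimits_{\ell(i)}(i\text{ wins})=\sum_tw_\ell(t).$$
Proposition 1 adds no inspection, and the last bound follows.

Now take any IC mechanism and put $\omega=\max_f\mathrm E_f(1-u_m)$. Unless the good goes uninspected to type $m$, the realized payoff is at most $m-\min\{1,K\}$. So the value of the mechanism is at most $m-\min\{1,K\}\omega$. By (4),
$$\omega\ge\kappa-q\bar f_m,\qquad\omega\ge q(1-\bar f_m)\ge q\delta.$$
Averaging the bounds $\kappa-q\bar f_m$ and $q(1-\bar f_m)$ with weights $1-\bar f_m$ and $\bar f_m$ gives $\omega\ge(1-\bar f_m)\kappa\ge\delta\kappa$.

Next, label each agent with a prior that minimizes $S_{if}(m)$. Then
$$\sum_tw_\ell(t)u_m(t)\le\sum_iS_{i\ell(i)}(m)\le q\le\omega/\delta.$$
Since $w_\ell\le\sum_f\pi_f$, we have $\sum_tw_\ell(t)(1-u_m(t))\le k\omega$. Finally, $(1-f_m)^n\le\omega$ for every $f$. Adding these bounds gives $\Lambda\le(1+k+1/\delta)\omega$. ∎

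The theorem tells us how much ambiguity the principal needs.

**Corollary 1.** *Fix $m,K,\delta$. For each $n$, let $\mathcal P_n$ be a finite set of priors, of any size, with $\ell_1$-diameter $d_n$.*

1. *If $\sqrt n\,d_n\to\infty$, then $V^{\rm H}\to m$, and no inspection is needed.*
2. *Along any subsequence on which $\sqrt n\,d_n$ is bounded, $\limsup V<m$.*
3. *If $\sqrt n\,d_n\to0$, then $V-V^{\rm N}\to0$.*

*Proof.* Write $d=d_n$. Choose $f,g$ at distance $d$, and label half of the agents with each. The Cauchy–Schwarz inequality gives $(\sum_j\sqrt{f_jg_j})^2\le1-d^2/4$. Hence
$$\sum_t\min\{\pi_f(t),\pi_g(t)\}\le\Big(\sum_j\sqrt{f_jg_j}\Big)^n\le e^{-nd^2/8}.$$
Accounting separately for profiles in which one half contains no $m$, we get
$$\Lambda\le e^{-nd^2/8}+3(1-\delta)^{\lfloor n/2\rfloor}. \tag{8}$$
This proves part 1.

For the other parts we may assume $d\le\delta/2$. Let $g\in\mathcal P_n$ have the smallest mean, and put $\gamma=\sqrt n\,d/\delta$. For any $f\in\mathcal P_n$, the numbers $x_j=f_j/g_j-1$ satisfy $\sum_jg_jx_j=0$ and $\|x\|_2\le d/\delta\le1/2$. Using $\ln(1+x_j)\ge x_j-x_j^2$, we find
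$$\ln\frac{\pi_f(t)}{\pi_g(t)}\ge-\frac d\delta\Big(\sum_j(n_j(t)-ng_j)^2\Big)^{1/2}-\gamma^2.$$
The right side does not depend on $f$, and its mean under $g$ is at least $-\gamma-\gamma^2$. Jensen's inequality gives $\kappa\ge e^{-\gamma-\gamma^2}$. Part 2 now follows from Theorem 2.

By (4), $\mathrm E_gu\le q\sum_j\bar f_j+1-\kappa\le q+md+1-\kappa$. If $\gamma\to0$, then (5) gives $V\le\max\{\mu_g,m-K\}+o(1)$. With neutral agents, the uniform lottery guarantees $\mu_g$. Allocating only to a report $m$ and always inspecting guarantees $m-K-o(1)$. This proves part 3. ∎

For a fixed set of priors we can compute the rate exactly. Let $\Delta(Q)$ denote the distributions on a non-empty set $Q\subseteq\mathcal P$. For $\lambda\in\Delta(Q)$ and $\beta\in[0,1]$, put
$$\zeta(\lambda)=\sum_{j\le m}\prod_{h\in Q}h_j^{\lambda_h},\qquad\zeta'(\lambda)=\sum_{j<m}\prod_{h\in Q}h_j^{\lambda_h},$$
$$R_Q(\beta)=\max_{\lambda\in\Delta(Q)}\big\{-\beta\ln\zeta(\lambda)-(1-\beta)\ln\zeta'(\lambda)\big\}.$$

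**Theorem 3.** *Fix $\mathcal P$ and $K>0$. As $n\to\infty$, both $m-V$ and $m-V^{\rm H}$ equal $e^{-nR+o(n)}$, where*
$$R=\max_{\alpha\in\Delta(\mathcal P)}\ \min_{\emptyset\ne Q\subseteq\mathcal P}R_Q\Big(\sum_{h\in Q}\alpha_h\Big).$$
*The exponent does not depend on $K$, and it is positive exactly when $k\ge2$.*

*Proof.* By Theorem 2 it suffices to find the exponent of $\Lambda$. For $0\le b\le n$, let
$$\Gamma(Q,b)=\sum_{t\in T^b\times(T\setminus\{m\})^{n-b}}\ \min_{h\in Q}\pi_h(t).$$
Given a labelling $\ell$, let $b_Q$ be the number of agents with labels in $Q$. Then
$$\max_Q\Gamma(Q,b_Q)\le\Lambda(\ell)\le2^k\max_Q\Gamma(Q,b_Q). \tag{9}$$
To see this, note that $\Gamma(Q,b_Q)$ sums over the profiles in which every agent of type $m$ has a label in $Q$. A term is at most $w_\ell(t)$ if $t$ contains $m$, and the other terms total at most $\max_f(1-f_m)^n$. This gives the left inequality. For the right one, group the profiles by the set of labels held by agents of type $m$, and use $(1-f_m)^n\le\Gamma(\{f\},b_{\{f\}})$.

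Put $\beta=b/n$. The bound $\min_h\pi_h\le\prod_h\pi_h^{\lambda_h}$ gives $\Gamma(Q,b)\le e^{-nR_Q(\beta)}$.

For the converse, let KL denote relative entropy. The minimum of $\sum_h\lambda_h\mathrm{KL}(p\|h)$ over distributions $p$ on $T$ is $-\ln\zeta(\lambda)$. Over distributions on $T\setminus\{m\}$ it is $-\ln\zeta'(\lambda)$. By the minimax theorem there are distributions $p,p'$ on these two sets with
$$\beta\,\mathrm{KL}(p\|h)+(1-\beta)\,\mathrm{KL}(p'\|h)\le R_Q(\beta)\qquad\forall h\in Q.$$
Round $p$ and $p'$ to empirical distributions of blocks of lengths $b$ and $n-b$. This changes the left side by $o(1)$, uniformly in $b$. Indeed, $\mathrm{KL}(\cdot\|h)$ is bounded and uniformly continuous, and a block shorter than $\sqrt n$ has vanishing weight.

A sample of size $b$ from $h$ has a given attainable empirical distribution $p$ with probability at least $(b+1)^{-m}e^{-b\,\mathrm{KL}(p\|h)}$ [7, Theorem 11.1.4]. Each $\pi_h$ is constant on the profiles with the two chosen empirical distributions. Summing over those profiles gives $\Gamma(Q,b)\ge e^{-nR_Q(\beta)-o(n)}$, uniformly in $b$.

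The formula follows from (9) and the continuity of $R_Q$. If $k=1$ it gives $R=0$. If $k\ge2$, then $R>0$ by (8). ∎

The term with $Q=\mathcal P$ is the multivariate Chernoff divergence of [11]. The other terms arise because the agents who may be served might include no top type. For $\mathcal P=\{f,g\}$, writing $\tau_h=-\ln(1-h_m)$, the formula becomes
$$R=\min\Big\{-\min_{0\le\lambda\le1}\ln\sum_jf_j^\lambda g_j^{1-\lambda},\ \ \frac{\tau_f\tau_g}{\tau_f+\tau_g}\Big\}.$$

### 3.3 Symmetric mechanisms

Symmetry costs nothing with neutral agents. With ambiguity averse agents who can hedge, it can remove almost the entire gain.

**Theorem 4.** *For every instance,*
$$V^{\rm S}\le\max_{f\in\mathcal P}v(f)+K\Big(\sum_j\bar f_j-1\Big).$$

*Proof.* Take a symmetric hedge-proof mechanism and use the floor $\varphi=\min_j\min_fA_f(j)$. Apply (2) to a type attaining this minimum. Since $A_f\ge S_f$, we get $\min_f\sum_j\sigma_jS_f(j)\le\varphi$ for every $\sigma$.

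By the minimax theorem, some $\lambda\in\Delta(\mathcal P)$ satisfies $\sum_f\lambda_fS_f(j)\le\varphi$ for all $j$. Thus
$$\sum_f\lambda_f\mathrm E_fu=n\sum_j\sum_f\lambda_ff_jS_f(j)\le q\sum_j\bar f_j.$$
Now average (5) with weights $\lambda$ and use $q\le1$. ∎

**Corollary 2.** *For each $m$, the suprema of $V^{\rm H}/V^{\rm S}$ and $V/V^{\rm N}$ over all instances both equal $m$. They are approached with two priors, one of which first-order stochastically dominates the other.*

*Proof.* Both ratios are at most $m$. Let $K=m$, $0<\varepsilon<1/(m+1)$ and $g=(1-(m-1)\varepsilon,\varepsilon,\dots,\varepsilon)$. Obtain $f$ from $g$ by moving mass $\varepsilon$ from type $1$ to type $m$. By Theorem 4 and (5), for every $n$,
$$V^{\rm N}\le V^{\rm S}\le\mu_f+m\varepsilon\le1+m^2\varepsilon.$$
By Corollary 1, $V^{\rm H}\to m$ as $n\to\infty$. Now let $\varepsilon\to0$. ∎

### 3.4 Two priors

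We now resolve the critical range of Corollary 1 for two priors. Let $\Phi$ be the standard normal distribution function, $G(x)=\sum_{j\le x}g_j$ and $m_K=(m-K)^+$. For $c\ge0$ and $b\in[0,1]$, define
$$\psi_c(b)=\frac b2+\Phi\Big(c+\Phi^{-1}\Big(\frac b2\Big)\Big),\qquad\psi_c(0)=0,$$
$$W(g,c)=\max_{0\le q\le1}\left\{\int_0^{m_K}\!\big(1-qG(x)\big)dx+\int_{m_K}^m\!\min\Big\{1-qG(x),\ \psi_c\big(q(1-G(x))\big)\Big\}dx\right\}. \tag{10}$$
Since $\psi_0(b)=b$, we have $W(g,0)=\max\{\mu_g,m-K\}$.

**Theorem 5.** *Fix $m,K,\delta$. For $\mathcal P=\{f,g\}$, let $c=\big(n\sum_j(f_j-g_j)^2/g_j\big)^{1/2}$. As $n\to\infty$, both $V-W(g,c)$ and $V^{\rm H}-W(g,c)$ tend to zero, uniformly over all pairs whose probabilities are at least $\delta$.*

*Proof.* By compactness it suffices to treat sequences $(f^n,g^n)$ with $g^n\to g$ and $c_n\to c\in[0,\infty]$. If $c=0$, the proof of Corollary 1(3) shows that both values tend to $W(g,0)$.

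If $c=\infty$, both values tend to $m$ by Corollary 1(1). So does $W(g^n,c_n)$: for fixed $q>0$ we eventually have $\psi_{c_n}(q\delta)\ge1$, and then $m\ge W(g^n,c_n)\ge m(1-q)$.

Since $W$ is continuous, it remains to prove convergence to $W(g,c)$ when $0<c<\infty$. We first identify the limiting distributions, then prove the upper bound, and finally construct a mechanism.

*The limit.* The statistic $\ln(\pi_{f^n}(t)/\pi_{g^n}(t))$ is a sum of independent terms that are uniformly $O(n^{-1/2})$. Taylor expansion gives variance $c^2+o(1)$ under both priors. The mean is $c^2/2+o(1)$ under $f^n$ and $-c^2/2+o(1)$ under $g^n$. Let $Z$ be this statistic divided by $c$. By the Lindeberg theorem, $Z$ is asymptotically normal with mean $\pm c/2$ and variance one.

Under either prior, $|Z|$ therefore has a limit law $M$ on $[0,\infty)$. The measure $\nu$ equals $\pi_{g^n}$ where $Z>0$ and $\pi_{f^n}$ elsewhere, so its image under $|Z|$ also has a limit $N$. The two densities are
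$$M:\ \Phi'(x-c/2)+\Phi'(x+c/2),\qquad N:\ 2\Phi'(x+c/2).$$
The second is strictly smaller for $x>0$.

Let $\chi(p)$ be the $N$-mass of the upper tail that has $M$-mass $p$. Then $\chi$ is increasing and 1-Lipschitz. Integrating the densities shows that it is the inverse of $\psi_c$ on $[0,\kappa_c]$, where $\kappa_c=2\Phi(-c/2)$. For $b>\kappa_c$ we have $\psi_c(b)>1$.

*The upper bound.* Let $\bar\pi=(\pi_{f^n}+\pi_{g^n})/2$. We use the following form of the Neyman–Pearson argument. For functions $0\le\xi_n\le1$ and $b\in[0,1]$,
$$\limsup\sum_t\nu(t)\xi_n(t)\le b\quad\Longrightarrow\quad\limsup\sum_t\bar\pi(t)\xi_n(t)\le\psi_c(b). \tag{11}$$
For $0<b\le\kappa_c$, choose $x$ with $N([x,\infty))=b$. Put $D=\{|Z|>x\}$ and $\lambda=(1+e^{cx})/2$. Since $\bar\pi/\nu=(1+e^{c|Z|})/2$, the function $\bar\pi-\lambda\nu$ is positive exactly on $D$. Therefore
$$\sum_t\bar\pi(t)\xi_n(t)\le\bar\pi(D)+\lambda\Big(\sum_t\nu(t)\xi_n(t)-\nu(D)\Big).$$
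As $\nu(D)\to b$ and $\bar\pi(D)\to\psi_c(b)$, this gives (11). The case $b=0$ follows by letting $b\downarrow0$, and the case $b>\kappa_c$ is trivial.

Take any sequence of IC mechanisms, and pass to a subsequence on which the total floors converge to some $q$. Let $X$ be the realized payoff when types are drawn from $\bar\pi$. The value of the mechanism is at most $\int_0^m\Pr(X>x)\,dx$.

The first part of (4) gives $\limsup\Pr(X>x)\le1-qG(x)$. For $x\ge m_K$, the event $X>x$ requires an uninspected allocation to a type above $x$. The second part of (4), together with (11) for $\xi_n=\sum_{j>x}u_j$, then gives $\limsup\Pr(X>x)\le\psi_c(q(1-G(x)))$. Hence $\limsup V\le W(g,c)$.

*The construction.* Fix $q\in(0,1]$ and put $B(b)=\min\{1-q+b,\psi_c(b)\}$ for $b\in[0,q]$. Note that $B(0)=0$.

**Claim 2.** *If $0\le b<b'\le q$, then*
$$\chi(B(b'))-\chi(B(b))\le b'-b\le B(b')-B(b).$$

*Proof.* The function $\chi(B(b))=\min\{\chi(1-q+b),b\}$ is 1-Lipschitz, which gives the left inequality. The right one is immediate if $B(b')=1-q+b'$. Otherwise $b'<\kappa_c$. Then $B(b')-B(b)\ge\psi_c(b')-\psi_c(b)\ge b'-b$, because $\chi$ is 1-Lipschitz. ∎

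Choose disjoint intervals $I_1,\dots,I_m$ in $[0,\infty)$ as follows. For $j>m-K$, the union $I_j\cup\dots\cup I_m$ is the upper tail of $M$-mass $B(q(1-G(j-1)))$. For $j\le m-K$, place consecutive intervals of $M$-mass $qg_j$, starting at zero. They fit because $B(q(1-G(x)))\le1-qG(x)$. Let $J$ be the remainder. By Claim 2 and $N\le M$,
$$N(I_j)\le qg_j\le M(I_j)\qquad\forall j.$$
Also $N(I_j)<M(I_j)$, since $I_j$ has positive length. Given $\varepsilon>0$, we can therefore choose $\theta_j\in[0,1)$ such that
$$p_j:=(1-\theta_j)N(I_j)+\theta_jM(I_j)\in[qg_j-\varepsilon,\ qg_j].$$
Then $p_j<M(I_j)$.

Split the agents into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, labelled $f^n$ and $g^n$. Call the group labelled $g^n$ *preferred* if $Z>0$, and the other group preferred otherwise. The mechanism is the following.

- If $|Z|\in I_j$, select the preferred group with probability $1-\theta_j/2$ and the other group with probability $\theta_j/2$. Give the good without inspection to a uniformly chosen member who reported $j$.
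- If $|Z|\in J$ and $K<m$, give the good to a uniformly chosen member of the preferred group who reported $m$, and inspect him.
- In all other cases, including when no suitable member exists, withhold the good.

The probability that a group lacks some type tends to zero. Thus, under either prior, $\Pr(X>x)$ tends to $1-qG(x)$ for $0\le x<m_K$, and to $B(q(1-G(x)))$ for $m_K\le x<m$. Both expected payoffs tend to the expression in braces in (10).

Consider an agent $i$ with label $h$, and let $h'$ be the other prior. Under $h$, the probability that $|Z|\in I_j$ and his group is preferred tends to $N(I_j)/2$. Under $h'$ it tends to $M(I_j)-N(I_j)/2$. Symmetry within the group then gives
$$nS_{ih}(j)\to\frac{p_j}{g_j},\qquad nS_{ih'}(j)\to\frac{2M(I_j)-p_j}{g_j}>\frac{p_j}{g_j}.$$
If $K<m$, inspection adds $N(J)/g_m$ to the limit of $nA_{ih}(m)$. It adds the weakly larger amount $(2M(J)-N(J))/g_m$ to the limit of $nA_{ih'}(m)$. So for large $n$, the prior $h$ minimizes his interim allocation for every report.

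Apply Proposition 1 with $\varphi_i=\max_jS_{ih}(j)$. The result is hedge-proof. All the limits $p_j/g_j$ lie in $[q-\varepsilon/\delta,q]$, so $\bar e\le\varepsilon/\delta+o(1)$. Let $\varepsilon\to0$ and optimize over $q$, with $q=0$ covered by continuity. This gives $\liminf V^{\rm H}\ge W(g,c)$. ∎

In this mechanism the strength of the statistical evidence decides which type wins. Conclusive reports send the good to the highest type without inspection. Inconclusive reports are used to pay the floors of the low types.

**Example 1.** Let $m=2$, $K=1$, $g=(\frac12,\frac12)$ and $f=(\frac12-\varepsilon,\frac12+\varepsilon)$, so that $c=2\varepsilon\sqrt n$. The prior $f$ dominates $g$. For fixed $c$, Theorem 4 and the uniform lottery show that $V^{\rm N}$ and $V^{\rm S}$ tend to $1.5$. Formula (10) gives $W=2-q/2$, where $q$ solves
$$c=\Phi^{-1}(1-3q/4)-\Phi^{-1}(q/4).$$

| $c$ (rounded) | 0 | 0.59 | 1.16 | 1.81 | 2.68 | 4.21 |
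|---|---|---|---|---|---|---|
| Limit of $V$ and $V^{\rm H}$ | 1.50 | 1.60 | 1.70 | 1.80 | 1.90 | 1.98 |

## 4. Concluding remarks

We studied the model of [1] with ambiguity averse agents. Neither the optimality of the dominated prior's cut-off nor the reduction to symmetric mechanisms carries over. With many agents, and type probabilities bounded below, ambiguity of larger order than $n^{-1/2}$ replaces inspection entirely, while ambiguity of smaller order is worth nothing in the limit.

The results concern direct mechanisms and full-support priors on a finite type set. Theorem 1 treats pure misreports, and Theorem 4 requires hedge-proofness. Theorems 2, 3 and 5 hold under both notions. We do not know whether $V-V^{\rm H}$ vanishes in the critical range when there are three or more priors.
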